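# What Can Sketch-and-Precondition Do for a Matrix Function? Multiplexing the Sketching Error Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch-and-precondition eigensolver holds a cheap approximation $\hat A$ of a symmetric matrix $A$, with $\|A-\hat A\|\le\eta$, and pays for products with $A$. We determine how many products an adaptive randomized algorithm needs in this setting to compute $f(A)b$ to high precision, for every Lipschitz function $f$. Up to logarithms and a polynomial change in the accuracy, the answer is a sum of two terms. The first is the rational degree of $f$. The second is the largest total polynomial degree of $f$ on disjoint rough intervals whose *squared* lengths sum to $O(\eta^2)$. The upper bound comes from a new iteration in which one product with the sketching error advances many shifted inverse iterations at once. As a consequence, $m$ separated shifted systems at distance $g$ from the real axis take $\tilde\Theta(m+\sqrt m\,\eta/g)$ products, whereas separate preconditioned solves take about $m+m\eta/g$. Oscillatory functions such as $\cos(tA)$ gain nothing at high precision.

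## 1 Introduction

Sketch-and-precondition methods use a crude approximation of a matrix to speed up an iteration that converges to the exact answer [RT08, FTU23]. Xu and Lu [XL25] carried this idea to low-rank approximation. Their iteration EPSI multiplies by the sketching error $E=A-\hat A$ and then solves a shifted system with $\hat A$. After recentering, their assumption is the additive bound $\|E\|\le\eta$, so one sketch serves every shift. They prove local convergence when $\eta$ is small compared with the eigenvalue gap.

A shifted solve, a spectral projection and a product with a truncated eigendecomposition all have the form $f(A)b$. Without $\hat A$, the cost of such a task is governed by the degree of polynomial approximation to $f$ [DEM26]. With $\hat A$, the usual approach approximates $f$ by a rational function and runs a preconditioned solver for each pole. We know of no general theory of how good this approach is.

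> *Given an $\eta$-accurate approximation of $A$, how many products with $A$ does it take to compute $f(A)b$?*

In our model an algorithm receives a vector $b$ and a real symmetric matrix $\hat A$. It may multiply adaptively chosen vectors by an unknown real symmetric $A$ with $\|A\|\le1$ and $\|A-\hat A\|\le\eta$. All other computation is exact and free. Let $Q_\varepsilon(f,\eta)$ be the least number of products with which, in every dimension, a randomized algorithm returns $y$ satisfying $\|y-f(A)b\|\le\varepsilon\|b\|$ with probability at least $2/3$ on every input.

Throughout, $\varepsilon$ is below a small absolute constant, $\varepsilon\le\eta\le1$, and $f:[-1,1]\to[-1,1]$ has Lipschitz constant at most $1/\varepsilon$. Put $p=\lceil\log_2(1/\varepsilon)\rceil$. The notation $\tilde O$ hides a fixed power of $p$. The answer involves the following quantities.

- $R$ is the least degree of a rational function, with complex coefficients, that is within $\varepsilon/2$ of $f$ on $[-1,1]$.
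- $\deg(f;I)$ is the least degree of a polynomial within $\varepsilon$ of $f$ on the interval $I\subseteq[-1,1]$. We call $I$ **rough** if $\deg(f;I)>p$.
- Maximizing over families of rough intervals with disjoint interiors, we set
$$D=\max\Big\{\sum_i\deg(f;I_i)\ :\ \sum_i|I_i|^2\le(\eta/10)^2\Big\}.$$

**Theorem 1.1 (Main theorem).** *There is an absolute constant $C$ such that*
$$Q_{2\varepsilon}(f,\eta)\le\tilde O(1+R+D),$$
$$R\le 3\,Q_{\varepsilon^C}(f,\eta),\qquad D\le\tilde O\big(1+R+Q_{\varepsilon/100}(f,\eta)\big).$$

Thus the complexity is $\tilde\Theta(1+R+D)$ whenever replacing $\varepsilon$ by $\varepsilon^C$ changes this sum only by logarithmic factors. This is the high-precision regime for which sketch-and-precondition is designed. The bounds also match for functions such as $|x|$, where $D$ dominates.

| Task | Polynomial methods | One preconditioned solve per pole | Optimal cost (this paper) |
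|---|---|---|---|
| $m$ shifted systems, or $m$ spectral cuts, of width $g$ | $1/g$ | $m+m\eta/g$ | $m+\sqrt m\,\eta/g$ |
| One cut of width $g$ (low-rank truncation) | $1/g$ | $1+\eta/g$ | $1+\eta/g$ |
| $\lvert A\rvert b$ (eigenvalue soft-thresholding) | $1/\varepsilon$ | $\eta/\varepsilon$ | $\eta/\varepsilon$ |
| $\cos(tA)b$ | $t$ | $t$ | $t$ |

*Table 1: Products with $A$, up to logarithms. Section 4 gives the hypotheses.*

### 1.1 Contribution

- We introduce the *Multiplexed Error-Powered Iteration* (MEPI). It solves $m$ separated shifted systems at logarithmic cost per system even when the shifts are only $\eta/\sqrt m$ from the real axis. Solved together, the systems behave as if the preconditioner were $\sqrt m$ times more accurate.
- We extend MEPI to every $f$, which gives the upper bound in Theorem 1.1.
- We prove both lower bounds against all adaptive randomized algorithms. Rational degree is unavoidable, and the saving from multiplexing cannot be improved beyond logarithms.

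### 1.2 Preliminary

**Preconditioning matrix functions.** Rational approximation with inner solves is developed in [EH06, HHT08, Güt13], and is used for spectral projection in [JS19]. A recent general framework is [RH26]. Preconditioning usually destroys the shift invariance of Krylov spaces, which has led to special solvers for families of shifted systems [SBK13]. To our knowledge, none of this work obtains the $\sqrt m$ dependence or a lower bound for preconditioned algorithms.

**Relationship with randomized time stepping.** MEPI combines three existing ideas. Different right-hand sides are encoded at different frequencies of one time-domain simulation, as in seismic imaging [TB19]. The perturbation is applied at random times, as in randomized Hamiltonian simulation [Cam19, BCS+20] and in the interaction picture [LW18]. Exact residuals then remove the Monte Carlo error, as in [Hal62].

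**Matrix-vector lower bounds.** Lower bounds without a preconditioner appear in [SAR18, CDL+23, DEM26]. From [SAR18] we borrow the use of Gaussian noise to hide planted vectors, and of likelihood ratios to control overlaps. The link between Chebyshev coefficients, Hankel matrices and rational approximation is that of the Carathéodory–Fejér method [TG83].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_k$ is the $k$th singular value, and $\mathrm i=\sqrt{-1}$. A complex product counts as two real ones. Jackson's theorem gives $\deg(f;I)\le|I|/\varepsilon^2$. Hence rough intervals have length at least $\varepsilon^2$, and $D\le2/\varepsilon^2$. We write $N$ for the largest number of rough intervals that have disjoint interiors and lengths within a factor $2$ of each other.

## 2 Multiplexed Error-Powered Iteration

Let $w>0$, and let $c_1,\dots,c_m$ be distinct reals whose differences lie in $w\mathbb Z$. Put $z_j=c_j+\mathrm iw$. We want all the vectors $x_j=(z_j-A)^{-1}r_j$.

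The error-powered update $x\leftarrow(z_j-\hat A)^{-1}(r_j+Ex)$ is guaranteed to contract only when $w>\eta$. We instead place the $j$th unknown at frequency $c_j$ of a single trajectory, and apply $E$ to that trajectory at random times.

> **Algorithm 1: One MEPI sweep.** Put $T=4\pi/w$ and $\nu=16\eta^2/w$.
> 1. Draw independent uniform signs $s_j$, and a Poisson process of rate $\nu$ on $[0,T]$.
> 2. Start from $y(0)=0$. Between arrivals, evolve
> $$\dot y=-(w+\mathrm i\hat A)y-\mathrm i\sum_js_je^{-\mathrm ic_jt}r_j .$$
> 3. At each arrival, replace $y$ by $y-(\mathrm i/\nu)Ey$.
> 4. Return $\hat x_j=\frac{s_j}T\int_0^Te^{\mathrm ic_jt}y(t)\,dt$ for every $j$.

Steps 2 and 4 have closed forms in resolvents and exponentials of $\hat A$. Only Step 3 uses $A$. The expected number of arrivals is $64\pi\eta^2/w^2$, whatever the value of $m$.

### 2.1 Convergence Analysis of MEPI

**Proof Sketch.** The random updates restore the missing term $-\mathrm iEy$ in expectation. Each has variance of order $\eta^2/\nu^2$, and the damping $w$ absorbs their sum. By Bessel's inequality, the $m$ frequencies share the resulting error.

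**Lemma 2.1 (One sweep).** $\ \mathbb E\sum_j\|\hat x_j-x_j\|^2\le\frac14\sum_j\|x_j\|^2.$

*Proof.* Put $X=\sum_j\|x_j\|^2$ and $x(t)=\sum_js_je^{-\mathrm ic_jt}x_j$. Then $\mathbb E\|x(t)\|^2=X$, and $x(t)$ solves the equation of Step 2 with $A$ in place of $\hat A$.

Let $v=y-x$. Between arrivals, $\dot v=-(w+\mathrm iA)v+\mathrm iEy$. At an arrival, $v$ jumps by $-(\mathrm i/\nu)Ey$. So $\phi(t)=\mathbb E\|v(t)\|^2$ satisfies
$$\phi'=-2w\phi+2\,\mathbb E\operatorname{Re}\langle v,\mathrm iEy\rangle+\nu\,\mathbb E\big(\|v-\tfrac{\mathrm i}\nu Ey\|^2-\|v\|^2\big)=-2w\phi+\tfrac1\nu\mathbb E\|Ey\|^2 .$$
Since $\mathbb E\|y\|^2\le2\phi+2X$, we get $\phi'\le-w\phi+wX/8$. As $\phi(0)=X$, it follows that $\phi(t)\le(e^{-wt}+\frac18)X$.

The functions $e^{-\mathrm ic_jt}$ are orthonormal for $dt/T$ on $[0,T]$, and $s_j(\hat x_j-x_j)$ are the corresponding coefficients of $v$. Bessel's inequality bounds the expected total squared error by $\frac1T\int_0^T\phi\le(\frac1{4\pi}+\frac18)X\le X/4$. ∎

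Let $\zeta_j(x)=(x-\bar z_j)/(x-z_j)$, which maps the real line into the unit circle.

**Theorem 2.2 (Many rational functions at once).** *Let $\varphi_j=\sum_{|l|\le k}a_{j,l}\zeta_j^{\,l}$ satisfy $|\varphi_j|\le2$ on $\mathbb R$, and let $b_j$ be real vectors of norm at most $1$. For $0<\delta<1/2$, all $m$ vectors $\varphi_j(A)b_j$ can be computed to error $\delta$, with probability $1-\delta$, using*
$$O\big(k\,(m+\eta^2/w^2)\log(km/\delta)\big)$$
*products.*

*Proof.* Put $\delta'=\delta/(24k^2m)$. To solve the $m$ shifted systems, repeatedly compute the $m$ residuals, run a sweep on them, and add the result to the current approximation. By Lemma 2.1, each round divides the expected squared error by $4$.

After $O(\log(1/\delta'))$ rounds, the stacked solution has relative error at most $\delta'$ except with probability $\delta'$. The total number of arrivals is Poisson. It is $O((1+\eta^2/w^2)\log(1/\delta'))$ except with probability $\delta'$, in which case we abort.

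The matrix $\zeta_j(A)=I-2\mathrm iw(z_j-A)^{-1}$ is unitary, and $\|(z_j-A)^{-1}\|\le1/w$. So $k$ successive solves give all $\zeta_j(A)^lb_j$ with $0\le l\le k$, each to error $((1+2\delta')^k-1)\sqrt m\le4k\delta'\sqrt m$. The negative powers are their complex conjugates. The $a_{j,l}$ are Fourier coefficients, so $|a_{j,l}|\le2$. The total error is therefore at most $\delta$. ∎

### 2.2 MEPI for Computing $f(A)b$

We split $f$ into local pieces and group the pieces so that each group shares its products. For a dyadic interval $J\subseteq[-1,1]$ of length at most $1$, let $J^*$ be its concentric triple intersected with $[-1,1]$. Dyadic intervals of one length split into three families within which the sets $J^*$ have disjoint interiors. From now on, $\delta=\varepsilon^6$.

#### 2.2.1 Lazy-MEPI

**Lemma 2.3 (Local filters).** *Take $m$ dyadic intervals $J$ of length $w\ge\varepsilon^3$, and let $p\le d\le\varepsilon^{-3}$. Let $P_J$ be real polynomials of degree at most $d$ with $|P_J|\le2$ on $J^*$. There are continuous functions $\chi_J:[-1,1]\to[0,1]$ such that*
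$$\chi_J\ge1-\delta\ \text{ on }J,\qquad \chi_J\le\delta\ \text{ and }\ |\chi_JP_J|\le\delta\ \text{ outside }J^*.$$
*All the vectors $\chi_J(A)b$ and $(\chi_JP_J)(A)b$ can be computed to error $\delta\|b\|$, with probability $1-\delta$, using $\tilde O(d(m+\eta^2/w^2))$ products.*

*Proof.* If $J$ has center $c$ and contains neither $1$ nor $-1$, put $t=(x-c)^2/w^2$ for $x\in\mathbb R$. If $J$ contains $1$, put $t=(1-x)/(\sqrt2w)$ for $x\le1$. The endpoint $-1$ is symmetric. In all cases $0\le t\le3/4$ on $J$. Outside $J^*$ we have $t\ge4/3$, and the Chebyshev growth bound gives $|P_J|\le2(3t)^d$.

Put $u=1/(1+t)$ and $\chi_J=\Pr[\mathrm{Binomial}(2k,u)\ge k]$. This is a polynomial in $u$ of degree at most $2k$, divisible by $u^k$. By the Chernoff bound, $(4u(1-u))^k$ bounds $1-\chi_J$ on $J$ and bounds $\chi_J$ outside $J^*$. In both regions $4u(1-u)\le\min(48/49,\,4/t)$. Hence $|\chi_JP_J|\le2\cdot12^d(48/49)^{k-d}$ outside $J^*$. A suitable $k=O(d)$ gives all the inequalities.

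For an interior $J$, the functions $\chi_J$ and $\chi_JP_J$ are bounded by $2$ on $\mathbb R$. Their only poles are $c\pm\mathrm iw$, of order at most $2k$. They are therefore Laurent polynomials in the corresponding $\zeta$, and Theorem 2.2 handles all interior intervals together.

If $J$ contains $1$, both functions are polynomials in $u$ of degree at most $2k$, bounded by $2$ on $[0,1]$. We evaluate their Chebyshev expansions by the three-term recurrence, which amplifies each error by $O(k)$. Here $u(A)=\sqrt2w(a-A)^{-1}$ with $a=1+\sqrt2w$, and
$$(a-A)^{-1}=\sum_{l\ge0}(\mathrm iw)^l(a+\mathrm iw-A)^{-l-1}$$
converges with ratio $1/\sqrt3$. So each step of the recurrence takes $O(p)$ solves of the kind used in Theorem 2.2. ∎

**Lemma 2.4 (Batches).** *The interval $[-1,1]$ has a partition into dyadic intervals of length at least $\varepsilon^3$, grouped into $O(p)$ batches, with the following properties. The $m$ intervals of a batch have a common length $w$, and their sets $J^*$ have disjoint interiors. They satisfy $\deg(f;J^*)\le d$ for some $d\in[p,\varepsilon^{-3}]$ with*
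$$d\,(m+\eta^2/w^2)=O(p+pN+D).$$

*Proof.* Let $w_0$ be the largest dyadic length with $3w_0\le\eta/10$, so that $\eta\le60w_0$. Let $K=4^ap$, where $a\ge0$ is the least integer with $K\ge D$. Then $K\le4D+p$.

For $0\le j\le a$, call a dyadic $J$ of length $2^{-j}w_0$ *heavy* if $\deg(f;J^*)>4^{-j}K$. In that case $J^*$ is rough. Any $4^j$ of these sets $J^*$ have squared lengths summing to at most $(\eta/10)^2$, and total degree above $D$. So each of the three families contains fewer than $4^j$ heavy intervals. In particular, none is heavy for $j=0$.

Starting from $[-1,0]$ and $[0,1]$, bisect each interval $J$ until it is heavy or satisfies $\deg(f;J^*)\le p$. The process stops by length $2^{-a}w_0\ge\varepsilon^3$, because $4^{-a}K=p$. Group the final intervals by length, stopping reason and family.

A heavy batch of length $2^{-j}w_0$ has $m\le4^j$ and $\eta^2/w^2=O(4^j)$. Its parents were not heavy, so we may take $d=4^{1-j}K$. The product is $O(K)$.

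For any other batch take $d=p$. Each parent $J$ has $J^*$ rough, so $m\le6N+2$. Also $\eta^2/w^2=O(4^a)$. The product is $O(pN+K)$. ∎

For each interval of the partition, choose $P_J$ of least degree within $\varepsilon$ of $f$ on $J^*$. For batch $l$, put $\chi_l=\sum_J\chi_J$ and $\varphi_l=\sum_J\chi_JP_J$.

> **Algorithm 2: Lazy-MEPI.** Set $y=0$ and $b_0=b$. For each batch $l=1,\dots,L$, use Lemma 2.3 to compute
> $$y\leftarrow y+\varphi_l(A)b_{l-1},\qquad b_l=b_{l-1}-\chi_l(A)b_{l-1}.$$
> Return $y$.

#### 2.2.2 Cost of Lazy-MEPI

**Theorem 2.5.** $\ Q_{2\varepsilon}(f,\eta)\le\tilde O(1+N+D).$

*Proof.* The number of products follows from Lemmas 2.3 and 2.4. A batch has at most $2\varepsilon^{-3}$ intervals. With $\rho=2\varepsilon^3$ we therefore have, on $[-1,1]$,
$$0\le\chi_l\le1+\rho,\qquad|\varphi_l-\chi_lf|\le\varepsilon\chi_l+2\rho .$$

Put $\beta_l=\prod_{j\le l}(1-\chi_j)$, so that $-\rho\le\beta_l\le1$. Every point lies in some $J$, so $|\beta_L|\le\rho$. Since $\sum_l\chi_l\beta_{l-1}=1-\beta_L$, we obtain
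$$\Big|\sum_l\varphi_l\beta_{l-1}-f\Big|\le\varepsilon+O(L\rho).$$
With exact filters, the algorithm returns $\sum_l(\varphi_l\beta_{l-1})(A)b$. Inexact filters add $O(L^2\rho)\|b\|$, except with probability $L\delta$. As $L=O(p)$, the total error is at most $2\varepsilon\|b\|$. ∎

The next lemma completes the upper bound in Theorem 1.1.

**Lemma 2.6.** $\ N=O(1+R).$

*Proof.* Let $r$ be the rational approximant defining $R$, with poles $\zeta_1,\dots,\zeta_R$ on the Riemann sphere. Let $\mathcal G$ be the Green function of the complement of $[-1,1]$. Since $|r|\le2$ on $[-1,1]$, the maximum principle gives $|r(z)|\le2\exp\sum_k\mathcal G(z,\zeta_k)$.

Consider intervals with disjoint interiors and lengths in $[w/2,w]$. Discard the $O(1+R)$ whose midpoints are within $4w$ of a pole or of $\pm1$. For a remaining interval $I$, let $B_I$ be the disk of radius $2w$ about its midpoint.

Each $\mathcal G(\cdot,\zeta_k)$ is positive and harmonic on the two concentric half-disks of radius $4w$, and vanishes on their diameter. By the boundary Harnack inequality, $\mathcal G(z,\zeta_k)/|\operatorname{Im}z|$ varies by at most an absolute factor on each half of $B_I$. So $\sup_{B_I}\mathcal G(\cdot,\zeta_k)$ is at most a constant times the flux of $\mathcal G(\cdot,\zeta_k)$ through the two sides of $I$. The total flux through $[-1,1]$ is $2\pi$.

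Hence $\sum_I\sum_k\sup_{B_I}\mathcal G(\cdot,\zeta_k)=O(R)$, and $|r|\le2e$ on $B_I$ for all but $O(R)$ of the remaining intervals. On such an interval, the degree-$p$ Taylor polynomial of $r$ has error at most $2e\sum_{j>p}4^{-j}\le\varepsilon/2$. That interval is not rough. ∎

## 3 MEPI as Optimal Sketch-and-Precondition

The two terms in Theorem 1.1 have different causes. The term $R$ counts directions in which the answer is sensitive to $E$. The term $D$ counts the steps needed to find those directions.

**Theorem 3.1 (Rational degree is necessary).** *For an absolute constant $C$, we have $R\le3Q_{\varepsilon^C}(f,\eta)$.*

**Proof Sketch.** For small $E$, the dependence of $f(\hat A+E)b$ on $E$ is described by a matrix of divided differences of $f$. An algorithm with $q$ products forces this matrix to have numerical rank at most $3q$. In Chebyshev bases it is a Hankel matrix, and low Hankel rank yields a rational approximant. The proof is in Appendix A.

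**Theorem 3.2 (Local degrees add).** $\ D\le\tilde O\big(N+Q_{\varepsilon/100}(f,\eta)\big).$

**Proof Sketch.** Take $m$ intervals of length about $w$. In each, plant a Lanczos chain whose last vector is needed for the answer. Add Gaussian noise that has size about $w$ in each of the $m$ eigenspaces of $\hat A$. Its norm is about $w\sqrt m$, which explains the sum of squares in $D$. Advancing one chain by one step then costs a nearly constant amount of squared query norm in its eigenspace, and each product supplies one unit in total. The proof is in Appendix B.

With Lemma 2.6, these theorems give the lower bounds in Theorem 1.1.

**Remark.** The lower bounds are worst-case over the dimension and over all $\hat A$ within $\eta$ of $A$. They do not exclude savings from further structure, such as low rank of $\hat A$. The exponent $C$ has not been optimized.

## 4 Examples

We now derive Table 1. Let $2\varepsilon\le g\le1/10$, and let $c_1,\dots,c_m\in[-\frac12,\frac12]$ be at least $\max(10g,\eta/\sqrt m)$ apart.

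**Corollary 4.1 (Shifted systems and spectrum slicing).** *Consider the following tasks:*

1. *solve $(c_j+\mathrm ig-A)x_j=b_j$ for $j=1,\dots,m$, where the $b_j$ are real unit vectors;*
2. *compute $f(A)b$ for a unit vector $b$, where $f(x)=\prod_j\tanh((x-c_j)/g)$.*

*Each can be done to error $2\varepsilon$ with $\tilde O(m+\sqrt m\,\eta/g)$ products. Each requires $\tilde\Omega(m+\sqrt m\,\eta/g)$ products at error $\varepsilon^C$.*

*Proof.* *Upper bound for task 1.* Put $w=\max(g,\eta/\sqrt m)$ and round each $c_j$ down to $w\mathbb Z$. The rounded points are distinct. In the associated variable $\zeta_j$, the function $g/(c_j+\mathrm ig-x)$ is a Möbius map bounded by $1$ on the unit circle, and its pole has squared modulus at least $1+2g/w$. Truncate its Taylor series at degree $O(pw/g)$ and apply Theorem 2.2.

*Upper bound for task 2.* The function is analytic and bounded by $1$ for $|\operatorname{Im}z|\le\pi g/4$. So $\deg(f;I)=O(p(1+|I|/g))$, and intervals shorter than $g/4$ are not rough. Every rough interval comes within $O(pg)$ of some $c_j$. A disjoint family of rough intervals thus has $O(mp)$ members. Cauchy–Schwarz gives $D=\tilde O(m+\sqrt m\,\eta/g)$, and Theorem 2.5 applies.

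*Lower bounds.* Task 1 with equal right-hand sides computes $f(A)b$ for
$$f(x)=\tfrac12\sum_j\frac{g^2}{(x-c_j)^2+g^2}.$$
This function and that of task 2 each cross a fixed level at least $m$ times, with a constant margin. The real part of a rational approximant has degree at most $2R$, so $R\ge m/2$.

Each function also changes by at least $1/3$ within $2g$ of every $c_j$. Center intervals of length $\eta/(10\sqrt m)$ at the $c_j$. If $\eta/(g\sqrt m)$ exceeds a large multiple of $p$, Bernstein's inequality shows that they are rough, with degree $\Omega(\eta/(g\sqrt m))$. Then $D=\Omega(\sqrt m\,\eta/g)$. Otherwise $\sqrt m\,\eta/g=O(pR)$. Theorem 1.1 finishes the proof. ∎

For instance, take $\eta=1/m$ and $g=m^{-3/2}$. Both classical approaches in Table 1 cost about $m^{3/2}$ products, while MEPI costs $\tilde O(m)$.

**Soft-thresholding.** For $f(x)=|x|$, only intervals with $0$ in their interior can be rough, so $N\le1$. Bernstein's theorem on approximating $|x|$ gives $\deg(f;I)=\Theta(|I|/\varepsilon)$ for centered intervals much longer than $\varepsilon$. Theorems 2.5 and 3.2 then give $\tilde\Theta(\eta/\varepsilon)$, with only a constant change in accuracy.

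**Oscillatory functions.** For $f(x)=\cos(tx)$ with $1\le t\le1/\varepsilon$, counting sign changes gives $R\ge t/\pi-1$. So $(t/\pi-1)/3$ products are necessary at error $\varepsilon^C$, even when $\eta=\varepsilon$. Chebyshev expansion uses $O(t+p)$ products and ignores $\hat A$.

**Remark.** High precision matters in the last example. With no forcing, $w=0$ and $y(0)=b$, the computation in Lemma 2.1 approximates $e^{-\mathrm itA}b$ to error $\alpha\|b\|$ using $O(1+\eta^2t^2/\alpha^2)$ products. For $\eta=1/t$ and constant $\alpha$ this is $O(1)$. So Theorem 3.1 has no analogue at constant accuracy.

## 5 Conclusion

At high precision, an additive preconditioner replaces the polynomial degree of $f$ by its rational degree plus a sum of local degrees, taken over intervals whose squared lengths total $O(\eta^2)$. MEPI attains this cost by letting all shifts share their products with the sketching error, and no algorithm does better beyond logarithmic factors. We have not determined the deterministic complexity or the full low-accuracy tradeoff. Finite-precision behavior and practical performance also remain to be studied.

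## References

- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge, 2010.
- [BCS+20] D. Berry, A. Childs, Y. Su, X. Wang, N. Wiebe. Time-dependent Hamiltonian simulation with $L^1$-norm scaling. *Quantum*, 2020.
- [BN11] F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- [Cam19] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 2019.
- [CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- [DEM26] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- [EH06] J. van den Eshof, M. Hochbruck. Preconditioning Lanczos approximations to the matrix exponential. *SIAM J. Sci. Comput.*, 2006.
- [FTU23] Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
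- [Güt13] S. Güttel. Rational Krylov approximation of matrix functions. *GAMM-Mitt.*, 2013.
- [Hal62] J. Halton. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.*, 1962.
- [HHT08] N. Hale, N. Higham, L. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.*, 2008.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.*, 2011.
- [JS19] Y. Jin, A. Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. arXiv:1910.06517.
- [LW18] G. H. Low, N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675.
- [Pel03] V. Peller. *Hankel Operators and Their Applications.* Springer, 2003.
- [RH26] G. Ramirez-Hidalgo. An integral-based framework for preconditioning $f(A)b$. arXiv:2608.01003.
- [RT08] V. Rokhlin, M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.
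- [SAR18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- [SBK13] A. Saibaba, T. Bakhos, P. Kitanidis. A flexible Krylov solver for shifted systems with application to oscillatory hydraulic tomography. *SIAM J. Sci. Comput.*, 2013.
- [TB19] J. Tromp, E. Bachmann. Source encoding for adjoint tomography. *Geophys. J. Int.*, 2019.
- [TG83] L. Trefethen, M. Gutknecht. The Carathéodory–Fejér method for real rational approximation. *SIAM J. Numer. Anal.*, 1983.
- [XL25] R. Xu, Y. Lu. What is a sketch-and-precondition derivation for low-rank approximation? Inverse power error or inverse power estimation? arXiv:2502.07993.

## A Proof of Theorem 3.1

We use two classical facts [Pel03, Chapters 1 and 4] about bounded Hankel matrices $\mathsf H=(a_{k+l+1})_{k,l\ge0}$.

- **Adamjan–Arov–Krein.** There is a Hankel matrix of rank at most $j$ at operator distance $\sigma_{j+1}(\mathsf H)$ from $\mathsf H$.
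- **Kronecker.** If $\mathsf H$ has rank $j$, then $\sum_{k\ge1}a_kz^k$ is a rational function of degree $j$.

Put $M=\lceil\varepsilon^{-6}\rceil$, $\tau=\varepsilon^{C/2}$ and $q=Q_{\tau^2}(f,\eta)$, with $C$ a large constant.

**The instance.** Let $x_i=\cos\alpha_i$ with $\alpha_i=i\pi/M$ for $1\le i<M$. Let $y_j=\cos\beta_j$ with $\beta_j=(2j-1)\pi/(2M)$ for $1\le j\le M$. These nodes are at least $\Delta=1/(2M^2)$ from each other and from $\pm1$. With $Z$ standard Gaussian, take
$$\hat A=\begin{pmatrix}\operatorname{diag}(x)&0\\0&\operatorname{diag}(y)\end{pmatrix},\qquad E=\tau\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\\mathbf 1\end{pmatrix}.$$
With probability at least $0.99$ we have $\|Z\|\le10M$. Then $\|E\|\le\min(\eta,\Delta/4)$, and the input is valid.

**Linearization.** Let $L_f$ have entries $(f(x_i)-f(y_j))/(x_i-y_j)$. Integrate the resolvent on a circle of radius $\Delta/2$ about each node. This shows that each eigenprojector moves by at most $4\|E\|/\Delta$, and differs from its first-order expansion by at most $8\|E\|^2/\Delta^2$. The value of $f$ at each eigenvalue moves by at most $\|E\|/\varepsilon$, and the unperturbed projectors have zero off-diagonal block.

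So the first block of $f(A)b$ equals $\tau(L_f\circ Z)\mathbf 1+O(\tau^2M^8)$, where $\circ$ is the entrywise product. The algorithm therefore estimates $(L_f\circ Z)\mathbf 1$ to error $O(\tau M^8)$ with probability at least $0.65$.

**Low numerical rank.** Each product reveals one product with $Z$ and one with $Z^\top$. Given the transcript and the algorithm's random bits, $Z$ is distributed as a known matrix plus $\Pi Z'\Pi'$. Here $Z'$ is standard Gaussian, and $\Pi,\Pi'$ are known orthogonal projectors of corank at most $q$. So coordinate $i$ of $(L_f\circ Z)\mathbf 1$ is conditionally Gaussian with standard deviation $\|\Pi e_i\|\,\|\Pi'L_f^\top e_i\|$.

At most $2q$ indices have $\|\Pi e_i\|^2<1/2$. Zeroing those rows of $L_f\Pi'$ gives a matrix that differs from $L_f$ by rank at most $3q$. Hence some coordinate has standard deviation at least $\sigma_{3q+1}(L_f)/\sqrt{2M}$. The bound on the Gaussian density now forces
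$$\sigma_{3q+1}(L_f)=O(\tau M^9)\le1/M .$$

**Passing to a Hankel matrix.** By Jackson's theorem there is a polynomial $P=\sum_{k<M}a_kT_k$ with $\|f-P\|_\infty=O(1/(\varepsilon M))$. Let $\mathsf H=(a_{k+l+1})$, padded with zeros. Let $\tilde L_f$ and $\tilde L_P$ be $L_f$ and $L_P$ with row $i$ multiplied by $(2/M)\sin\alpha_i$.

The matrix with entries
$$\frac{2\sin\alpha_i}{M(x_i-y_j)}=-\frac1M\Big(\cot\frac{\alpha_i-\beta_j}2+\cot\frac{\alpha_i+\beta_j}2\Big)$$
has absolute row and column sums $O(\log M)$. Thus $\|\tilde L_f-\tilde L_P\|=O(\log M)\|f-P\|_\infty$.

The Chebyshev polynomials of the two kinds satisfy
$$\frac{T_k(x)-T_k(y)}{x-y}=U_{k-1}(x)+2\sum_{l=1}^{k-1}U_{k-1-l}(x)T_l(y).$$
It follows that $\tilde L_P=\mathsf U\mathsf H\mathsf T^\top$, where, for $0\le k,l\le M-2$,
$$\mathsf U_{ik}=\sqrt{2/M}\,\sin((k+1)\alpha_i),\qquad\mathsf T_{jl}=(2-\mathbf 1_{l=0})\sqrt{2/M}\,\cos(l\beta_j).$$
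Both matrices have orthogonal columns of norm at least $1$. Therefore
$$\sigma:=\sigma_{3q+1}(\mathsf H)=O\big(\log M/(\varepsilon M)\big).$$

**The rational approximant.** Apply the two classical facts, and compare first columns. We get a rational function $F(z)=\sum_{k\ge1}a'_kz^k$ of degree at most $3q$ with $\sum_{k\ge1}|a_k-a_k'|^2\le\sigma^2$. Put $\rho=1-1/M$ and, for $x=(z+1/z)/2$,
$$r(x)=a_0+\tfrac12\big(F(\rho z)+F(\rho/z)\big).$$
This is a rational function of $x$ of degree at most $3q$. On $[-1,1]$ it equals $a_0+\sum_{k\ge1}\rho^ka'_kT_k$.

By Cauchy–Schwarz, $r$ is within $\sigma\sqrt M$ of $\sum_k\rho^ka_kT_k$, which is the Poisson mean of $P(\cos\theta)$ at radius $\rho$. Poisson means contract the uniform norm, and they move $f(\cos\theta)$ by $O(\log M/(\varepsilon M))$. Hence
$$\|f-r\|_\infty=O\big(\log M/(\varepsilon\sqrt M)\big)\le\varepsilon/2,$$
and $R\le3q$. ∎

## B Proof of Theorem 3.2

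Take a family attaining $D>0$. Sort it into $O(p^2)$ classes by dyadic length and dyadic degree, and keep every 40th interval of the class with the largest total degree. This gives intervals $I_1,\dots,I_m$ and numbers $w,d$ such that
$$\frac w2\le|I_i|\le w\le\frac\eta{10},\qquad w\sqrt m\le\frac\eta5,\qquad\deg(f;I_i)>d,\qquad D=O(p^2md),\qquad m\le N.$$
Their midpoints $\mu_i$ are at least $20w$ apart.

Put $s=\lfloor d/C_1\rfloor$ for a large constant $C_1$. If $s<4p$, then $D=\tilde O(N)$ and we are done. Assume $s\ge4p$.

All limits below are in probability as $n\to\infty$, with every other parameter fixed.

### B.1 The noisy background

Obtain $c_i$ by moving $\mu_i$ a distance $3w$, to the left if $\mu_i\ge0$ and to the right otherwise. The $c_i$ are at least $14w$ apart. The set $\Sigma=\bigcup_i[c_i-w,c_i+w]$ lies in $(-1,1)$, at distance at least $1.5w$ from every $I_i$.

Split $\mathbb R^{mn}$ into $m$ coordinate blocks of dimension $n$, with projectors $\Pi_i$. With $Z$ standard Gaussian, put
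$$\hat A=\sum_ic_i\Pi_i,\qquad W=\frac{\kappa(Z+Z^\top)}{\sqrt{2n}},\qquad\kappa=\frac w{25\sqrt p},\qquad H=\hat A+W .$$
Then $\|W\|\to2\kappa\sqrt m$.

Let $\Omega=\{z\in\mathbb C:|z-c_i|>w\text{ for all }i\}$ and $\Lambda_z=|z-\hat A|^{-1/2}$. For $z\in\Omega$ we have $\|\Lambda_z\|^2\le1/w$ and $\|\Lambda_z\|_F^2\le n(3+\log m)/w\le3np/w$. Gordon's inequality [HMT11, Proposition 10.1] gives $\mathbb E\|\Lambda_zZ\Lambda_z\|\le2\|\Lambda_z\|\|\Lambda_z\|_F$, so
$$\mathbb E\|\Lambda_zW\Lambda_z\|\le2\sqrt{6p}\,\kappa/w<1/5 .$$
By Gaussian concentration and a finite net, with probability tending to one, $\|\Lambda_zW\Lambda_z\|\le1/4$ for all $z\in\Omega$. (For $|z|\ge3$ this follows from the bound on $\|W\|$.)

The matrix $\Lambda_z(z-\hat A)\Lambda_z$ is unitary. So a Neumann series shows that the spectrum of $H$ lies in $\Sigma$, and that
$$\|(z-c_i)\Pi_i(z-H)^{-1}\Pi_i-\Pi_i\|\le1/3\qquad(z\in\Omega).\tag{B.1}$$

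Normalized traces of polynomials in $W$ and the $\Pi_i$ have deterministic limits [AGZ10, Section 5.4]. Hence $\frac1n\operatorname{tr}\Pi_i(z-H)^{-1}$ converges to $G_i(z)$, the Stieltjes transform of a deterministic probability measure on $\Sigma$.

Put $\psi_i=1/G_i$. By (B.1), it is analytic on $\Omega$, has the sign of $z-c_i$ at real points, and satisfies
$$\tfrac34|z-c_i|\le|\psi_i(z)|\le\tfrac32|z-c_i| .\tag{B.2}$$
At real points of $\Omega$, Cauchy–Schwarz gives $\psi_i'=-G_i'/G_i^2\ge1$. On the disk $|z-\mu_i|<2w$ we have $|\psi_i|\le7.5w$. Thus, on $I_i$,
$$1\le\psi_i'\le5,\qquad|\psi_i|\le5.25w .$$

### B.2 The planted vectors

On the interval $\psi_i(I_i)$, define $F_i$ by $F_i(\psi_i(x))=f(x)/\psi_i'(x)$. We claim that $F_i$ is at uniform distance more than $\varepsilon/10$ from the polynomials of degree less than $s$.

Suppose that such a polynomial $F$ were within $\varepsilon/10$ of $F_i$. Then $\Phi=\psi_i'\cdot(F\circ\psi_i)$ would be within $\varepsilon/2$ of $f$ on $I_i$. Also $|F|\le2$ on $\psi_i(I_i)$, which has length at least $w/2$. Bernstein's growth bound gives $|\Phi|\le e^{O(s)}$ on $|z-\mu_i|\le1.5w$. So a Taylor polynomial of degree $O(s+p)\le d$ would approximate $\Phi$ within $\varepsilon/2$ on $I_i$. This contradicts $\deg(f;I_i)>d$.

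By the alternation theorem there are nodes $\theta_{i,0}<\dots<\theta_{i,s}$ in $\psi_i(I_i)$ with the following property. Let $\omega_{i,l}>0$ be the absolute divided-difference weights of these nodes, normalized to sum to one. The functional $F\mapsto\sum_l(-1)^l\omega_{i,l}F(\theta_{i,l})$ annihilates polynomials of degree less than $s$, while
$$\Big|\sum_l(-1)^l\omega_{i,l}F_i(\theta_{i,l})\Big|>\varepsilon/10 .\tag{B.3}$$
By continuity we may assume that $\theta_{i,l}=\psi_i(\lambda_{i,l})$ with $\lambda_{i,l}$ in the interior of $I_i$.

Put $\Theta_i=\operatorname{diag}(\theta_{i,l})_l$, $\beta_i=(\sqrt{\omega_{i,l}})_l$ and $\alpha_i=((-1)^l\sqrt{\omega_{i,l}})_l$. Let $V_i$ have $s+1$ independent $N(0,\Pi_i/n)$ columns, independently over $i$ and of $W$. The input is
$$A=H+S,\qquad S=\sum_iV_i\Theta_iV_i^\top,\qquad b=m^{-1/2}\sum_iV_i\beta_i .$$
The columns of $V=[V_1,\dots,V_m]$ are asymptotically orthonormal. So $\|b\|\to1$ and, with probability tending to one, $\|E\|\le\min(\eta,6w\sqrt m)$.

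We now make the standard outlier computation, as in [BN11]. Let $\Theta=\bigoplus_i\Theta_i$ and $\Gamma(z)=V^\top(z-H)^{-1}V$. By independence, $\Gamma(z)$ converges to the diagonal matrix with entries $G_i(z)$, locally uniformly off $\Sigma$. For nonreal $z$, the resolvent identity gives
$$V^\top(z-A)^{-1}V=(I-\Gamma\Theta)^{-1}\Gamma\ \longrightarrow\ \operatorname{diag}\Big(\frac1{\psi_i(z)-\theta_{i,l}}\Big).$$
Hence, for every continuous $\varphi$,
$$V^\top\varphi(A)V\ \longrightarrow\ \operatorname{diag}\Big(\int\varphi\,d\nu_{i,l}\Big),\tag{B.4}$$
where $\nu_{i,l}$ is the probability measure with Stieltjes transform $1/(\psi_i-\theta_{i,l})$.

By (B.2), a real solution of $\psi_i(x)=\theta_{i,l}$ outside $\Sigma$ lies within $7w$ of $c_i$, on the same side as $I_i$. There $\psi_i$ is increasing, so the only solution is $\lambda_{i,l}$. Thus, outside $\Sigma$, the measure $\nu_{i,l}$ is a single atom at $\lambda_{i,l}$, of mass $1/\psi_i'(\lambda_{i,l})$.

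Finally, $\|A\|\le2$, and an eigenvalue $x$ with $1\le|x|\le2$ would be a zero of $\det(I-\Gamma(x)\Theta)$. The uniform limit of this determinant has no zero there. So the input is valid with probability tending to one.

### B.3 What a successful algorithm must find

Run an algorithm with error $\varepsilon/100$ and $q=Q_{\varepsilon/100}(f,\eta)$ products. We then filter its output to remove $\Sigma$.

Cover $\bigcup_iI_i$ by the $O(m)$ dyadic intervals that meet it, of a common length in $(w/4,w/2]$. Their sets $J^*$ avoid $\Sigma$. Apply Lemma 2.3 with $d=p$ and $P_J=1$ to the three families, and put $\chi=1-\prod_{l=1}^3(1-\chi_l)$. Then $|\chi|\le1+\varepsilon^2$ on $[-1,1]$, $|\chi-1|\le\varepsilon^2$ on each $I_i$, and $|\chi|\le\varepsilon^2$ on $\Sigma$.

Because $\|E\|\le6w\sqrt m$, applying $\chi(A)$ costs $\tilde O(m)$ products. So with $q'=q+\tilde O(m)$ products we obtain a vector $y$ within $\varepsilon/50$ of $(\chi f)(A)b$, with probability at least $0.6$.

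By (B.3) and (B.4), $\langle V_i\alpha_i,(\chi f)(A)b\rangle$ converges to a number $a_i$ with $|a_i|\ge\varepsilon/(11\sqrt m)$. Hence, for large $n$, with probability at least $1/2$,
$$\|y\|\le2,\qquad\sum_i\big(\langle V_i\alpha_i,y\rangle-a_i\big)^2\le(\varepsilon/40)^2 .\tag{B.5}$$

### B.4 The cost of advancing a chain

We may assume that the queries $x_1,\dots,x_{q'}$ are real and orthonormal, and that they are made to $E=W+S$. Put $h_i=\sum_t\|\Pi_ix_t\|^2$, so that $\sum_ih_i=q'$.

**Lemma B.1.** *Let $\gamma=242w^2/\kappa^2=O(p)$, and let $\bar y=\Pi_iy/\|\Pi_iy\|$, or zero if $\Pi_iy=0$. Then*
$$\langle V_i\alpha_i,\bar y\rangle^2\le\frac{(\gamma h_i)^s}{s!}+o_P(1).$$

*Proof.* *Reduction to independent noise.* Condition on $V$ and on the past, and let $\Pi$ project onto the complement of $x_1,\dots,x_{t-1}$. By symmetry of $E$, the earlier answers determine $(I-\Pi)Ex_t$. By Gaussian conditioning,
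$$\Pi Ex_t\sim N\Big(\Pi Sx_t,\ \frac{\kappa^2}n(\Pi+x_tx_t^\top)\Big).$$
This law can be simulated from the observation
$$o_t=Sx_t+\kappa n^{-1/2}\xi_t,$$
where $\xi_t$ is a fresh standard Gaussian vector: project by $\Pi$ and add independent noise along $x_t$. It therefore suffices to prove the lemma for algorithms that see $b$ and the $o_t$. Call the resulting law $\mathbb P$.

*The chain.* Apply Gram–Schmidt to $\beta_i,\Theta_i\beta_i,\dots,\Theta_i^s\beta_i$. This gives an orthogonal matrix $O$ with first column $\beta_i$ and last column $\pm\alpha_i$, such that $\mathsf J=O^\top\Theta_iO$ is tridiagonal. The columns $u_0,\dots,u_s$ of $U=V_iO$ are independent $N(0,\Pi_i/n)$ vectors, and $b$ depends on them only through $u_0$. Write $U_{\ge r}=[u_r,\dots,u_s]$.

Fix $1\le r\le s$, and let $\mathsf J_r$ be the leading $r\times r$ block of $\mathsf J$, padded with zeros. Put $B_r=U(\mathsf J-\mathsf J_r)U^\top$. Since $\mathsf J$ is tridiagonal and $\|\mathsf J\|\le5.25w$, with probability tending to one,
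$$\|B_rx\|\le11w\,\|U_{\ge r-1}^\top x\|\qquad\text{for all }x.$$

*Change of measure.* Let $\mathbb Q$ be the law obtained by replacing $S$ with $S-B_r$ in the observations. Under $\mathbb Q$, the algorithm's view is independent of $U_{\ge r}$.

Put $x_{q'+1}=y$, and let $\bar x_t$ be $\Pi_ix_t$ normalized, or zero if it vanishes. Let $\mathcal L_t$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $V$, the random bits, and $o_1,\dots,o_{t-1}$. Then
$$\mathbb E_{\mathbb P}\Big[\mathcal L_t^{-1}e^{\frac n4\|U_{\ge r}^\top\bar x_t\|^2}\Big]=\mathbb E_{\mathbb Q}\,e^{\frac n4\|U_{\ge r}^\top\bar x_t\|^2}\le2^{s/2}.$$
Under $\mathbb P$,
$$\log\mathcal L_t=\frac n{2\kappa^2}\sum_{j<t}\|B_rx_j\|^2+\frac{\sqrt n}\kappa\sum_{j<t}\langle B_rx_j,\xi_j\rangle .$$
The last sum is $O_P(1)$, because each term is conditionally Gaussian with variance at most $\|B_r\|^2$. Markov's inequality now gives
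$$\|U_{\ge r}^\top\bar x_t\|^2\le\gamma\sum_{j<t}\|\Pi_ix_j\|^2\,\|U_{\ge r-1}^\top\bar x_j\|^2+o_P(1).$$

For $r=0$ the left side is at most $1+o_P(1)$. Iterating $s$ times yields
$$\langle u_s,\bar y\rangle^2\le\gamma^s\sum_{j_1<\dots<j_s\le q'}\ \prod_{k=1}^s\|\Pi_ix_{j_k}\|^2+o_P(1)\le\frac{(\gamma h_i)^s}{s!}+o_P(1).\qquad∎$$

**Completing the proof.** Suppose $q'\le ms/(4e\gamma)$. Then at least half of the blocks satisfy $h_i\le s/(2e\gamma)$. For these blocks, $(\gamma h_i)^s/s!\le2^{-s}\le\varepsilon^4$.

Lemma B.1 holds for all $m$ blocks simultaneously. So when $\|y\|\le2$, the numbers $\langle V_i\alpha_i,y\rangle$ over these blocks form a vector of norm at most $2\varepsilon^2+o_P(1)$. The corresponding $a_i$ form a vector of norm at least $\varepsilon/(11\sqrt2)>\varepsilon/16$. This contradicts (B.5).

Hence $ms=O(pq')$, and $D=O(p^2md)=\tilde O(q+m)\le\tilde O(q+N)$. ∎
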